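# Undecidability and Sound Approximation for Gridworld POMDPs with Reachability Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Sound algorithms for the Maximal Reachability Probability Problem (MRPP) in Partially Observable Markov Decision Processes (POMDPs) maintain two-sided bounds on the optimal value. The bounds cannot always meet, since the problem is undecidable. However, the known hard instances are abstract automata, unlike the navigation tasks on which these algorithms are used. This paper shows that undecidability is already present in the textbook gridworld, where a sensorless robot knows its map and starting cell, has four moves, and slips according to one fixed law. We classify all symmetric nearest-neighbor slip laws: the value can be approximated if and only if the robot never slips or can slip backward. For every other law, however rare the slips, no algorithm separates value $1$ from value at most $\epsilon$. For moves that fail by stalling, we also show that interior walls are necessary for this result. Without them, as in the Grid Avoid benchmark, a new end component rule makes both bounds converge.

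## 1 Introduction

Partially Observable Markov Decision Processes (POMDPs) describe an agent that acts without knowing its state. A central task in planning and model checking is to maximize the probability of eventually reaching a target, with no discount and no deadline. This is the Maximal Reachability Probability Problem (MRPP). In general, its value cannot even be approximated [Madani et al., 2003].

Practical algorithms nevertheless compute sound bounds on the value [Norman et al., 2017; Bork et al., 2020]. In particular, HSVI-RP [Ho et al., 2024] nearly closes the gap on slippery grids of size $20\times20$. Its authors leave convergence of the upper bound open, and suggest better handling of end components as a way forward. General undecidability does not settle this question for navigation. The known reductions choose a transition graph freely, whereas a robot on a grid has four actions, a planar state space, and the same noise everywhere. One might therefore expect a good enough algorithm to converge on all gridworlds.

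This paper shows that no such algorithm exists, and determines which motion models are responsible. For a sensorless robot, the results are as follows.

| Possible slips | Maps | Value |
|---|---|---|
| Stalling only | with interior walls | not approximable |
| Sideways, never backward | with interior walls | not approximable |
| Backward (and possibly others), or none | arbitrary | approximable |
| Stalling only | no interior walls | approximable |

Our contributions are: (i) a proof that MRPP is inapproximable in planar gridworlds under the standard motion models, (ii) a complete classification of symmetric slip models, (iii) an algorithm with convergent two-sided bounds for the whole Grid Avoid family, and (iv) consequences for discounting, upper bounds, and policy synthesis.

**Related Work.** Undecidability for POMDPs comes from probabilistic automata [Paz, 1971; Condon and Lipton, 1989; Gimbert and Oualhadj, 2010]. It persists when the numerical probabilities are left unspecified [Fijalkow et al., 2014]. These results take the transition graph as input. We use them as a starting point, but our input is only a map.

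Positive results cover the value 1 problem for leaktight automata [Fijalkow et al., 2015], revealing POMDPs [Belly et al., 2025; Asadi et al., 2026], and posterior-deterministic POMDPs [Fijalkow et al., 2026]. Grid Avoid is neither revealing nor posterior-deterministic, since a single move turns a known position into an unknown one. Our algorithm adapts end component deflation, and its analysis by a maximal gap, from finite models [Brázdil et al., 2014; Kelmendi et al., 2018]. The new step is a family of infinite belief regions on which deflation is both effective and sufficient.

Sensorless planning goes back to Erdmann and Mason [1988], and compliant motion planning under uncertainty in three dimensions is NEXPTIME-hard [Canny and Reif, 1987]. The closest geometric work is that of Becker et al. [2019], who prove NP- and PSPACE-hardness for particles that slide deterministically until blocked. We borrow their idea of routing by stopper cells. In our setting the planner may interrupt a slide at any time, and the noise itself must supply the coins. To our knowledge, no undecidability result was known for finite gridworlds with a fixed slip model.

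## 2 Preliminaries and Problem Formulation

**Gridworlds.** We identify the letters $\mathsf N,\mathsf S,\mathsf E,\mathsf W$ with the unit vectors of $\mathbb Z^2$.

**Definition 1 (Maze).** A *maze* $\mathcal M$ consists of disjoint finite sets of *floor*, *pit*, and *goal* cells in $\mathbb Z^2$, and a rational initial belief $b_0$ on the floor. All other cells are *walls*. Pits and goals are absorbing and are called *terminal*. A maze is an *open field* if its non-wall cells form a rectangle.

**Definition 2 (Slip model).** A *slip model* is a tuple $(f,\ell,r,z)$ of nonnegative rationals with $f>0$ and $f+2\ell+r+z=1$. Under letter $d$, the robot attempts the step $d$ with probability $f$, each perpendicular step with probability $\ell$, and the step $-d$ with probability $r$. It stalls with probability $z$. A step into a wall leaves it in place.

We write $\kappa$ for the smallest positive number among $f,\ell,r,z$. Grid Avoid, as used by Ho et al. [2024], is an open field with model $(f,0,0,1-f)$. The gridworld of Russell and Norvig [2010] has an interior wall and model $(0.8,0.1,0,0)$. FrozenLake has model $(\frac13,\frac13,0,0)$.

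**Problem Definition.** The robot observes nothing until it is absorbed, so a policy is a sequence of letters. A *plan* is a finite such sequence. Let $V(b)$ be the supremum, over plans, of the probability of reaching a goal from belief $b$. Infinite or randomized sequences give the same supremum.

**Problem 1 (Gridworld $\epsilon$-MRPP).** Fix a slip model. Given a maze and a rational $\epsilon>0$, compute $V(b_0)$ to within $\epsilon$.

**Remark 1.** Plans can be enumerated and evaluated exactly. Problem 1 is therefore equivalent to computing $\epsilon$-optimal plans, and to computing upper bounds that converge to $V(b_0)$.

## 3 From Probabilistic Automata to Gridworlds

Throughout this section, $r=0$ and $f<1$. We simulate an automaton by the position of the robot. The difficulty is that the planner can turn at a crossing, run the computation backward, or tamper with a coin. We do not prevent such deviations. Instead, we make the probability of falling into a pit at least a fixed fraction of the probability of deviating. This gives a gap below value $1$, which we amplify by chaining copies of the construction.

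**Coin machines.** A *coin machine* has a finite state set $\mathcal Q$, an initial state $q_0$, an absorbing state $q_*\neq q_0$, and a map
$$\delta:(\mathcal Q\setminus\{q_*\})\times\{0,1\}\times\{0,1\}\to\mathcal Q.$$
A *schedule* fixes in advance, for each of finitely many steps, an input bit $c$ and whether the coin is *tossed* or *skipped*. A tossed coin shows $h=1$ with probability $g$, independently of the past, and $h=0$ otherwise. A skipped coin shows $0$. The machine then moves from $q$ to $\delta(q,c,h)$. Skips must be allowed because a maze cannot distinguish a move that failed from one that was never attempted.

**Lemma 1.** Fix a rational $g\in(0,1)$. No algorithm separates the following two kinds of coin machine.

- *Positive:* schedules without skips can enter $q_*$ exactly at their last step with probability arbitrarily close to $1$.
- *Negative:* every schedule reaches $q_*$ with probability at most $1/2$.

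**Track diagrams.** We draw a machine as a *module* of directed axis-parallel segments, called *tracks*. For $q\ne q_*$ and bits $c,h$, these are:

| Track | Direction | Ends on |
|---|---|---|
| $T^1_q$ | $\mathsf W$ | $T^2_q$ |
| $T^2_q$ | $\mathsf S$ and $\mathsf N$ | $T^3_{q,0}$ in the south, $T^3_{q,1}$ in the north |
| $T^3_{q,c}$ | $\mathsf E$ | $T^4_{q,c}$ |
| $T^4_{q,c}$ | $\mathsf N$ | $T^5_{q,c,0}$ and $T^5_{q,c,1}$ |
| $T^5_{q,c,h}$ | $\mathsf E$ | $T^6_{\delta(q,c,h)}$ |
| $T^6_q$ | $\mathsf S$ | $T^1_q$ |

There is one further southward track, $T^6_{q_*}$. One circuit through the six types simulates one step: $T^2$ reads the input bit and $T^4$ tosses the coin.

Each track has its own row or column, and these lines are $100$ cells apart. From south to north, the rows are grouped as $T^3_{\cdot,0}$, $T^1$, $T^3_{\cdot,1}$, $T^5$, with $T^5_{q,c,1}$ directly after $T^5_{q,c,0}$. From west to east, the columns are grouped as $T^2$, $T^4$, $T^6$. The tracks $T^6$ start north of all rows of the module. Every other one-directional track starts at the rearmost point where another track ends on it. Tracks may cross.

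We chain $K$ modules, placing each entirely southwest of the previous one. The track $T^6_{q_*}$ of module $k$ and the track $T^1_{q_0}$ of module $k+1$ are extended until they meet at *entrance* $k+1$. This is the only link between the two modules. An extra southward track ends at entrance $1$, where the robot starts. The last track $T^6_{q_*}$ ends at the only goal.

**Stalling moves ($\ell=0$).** Take $g=f$. The lattice points of the tracks are the floor, and the cell just beyond each track end is a wall. All remaining cells of a large surrounding rectangle are pits.

Each $T^4_{q,c}$ is realized as two tracks. The first ends at the starting cell $a_0$ of $T^5_{q,c,0}$. The second starts at $a_1=a_0+\mathsf E$ and runs north to the start of $T^5_{q,c,1}$ (Figure 1). A single letter $\mathsf E$ played at $a_0$ is a toss.

```
x x . x x
x # . x x
x 0 1 . .
x . x x x
```
*Figure 1: The coin for stalling moves. Cells 0 and 1 are $a_0$ and $a_1$, dots are floor, x is a pit, and # is a wall.*

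**Sideways slip ($\ell>0$).** Take $g=1/2$. Tracks become corridors of width one, called *wires*, surrounded by walls. The *color* of a wire is the direction of its track. We measure coordinates in units of four cells, and wires follow the lines of this coarser lattice.

A *gate* of color $d$ is the middle cell of a unit segment perpendicular to $d$. It has a pit on its $-d$ side and a wall on its $+d$ side. There are no other pits, and each pit touches only one floor cell. We write $\Rightarrow$ for a segment that carries a gate of its wire's color.

Each meeting of two tracks is replaced by one of the following gadgets, rotated or reflected as needed (Figure 2).

- *Crossing.* The $\mathsf E$-wire takes the detour $(-1,0)\Rightarrow(-1,1)\to(2,1)\Rightarrow(2,0)$. The $\mathsf N$-wire takes the detour $(0,-1)\Rightarrow(1,-1)\to(1,2)\Rightarrow(0,2)$.
- *Junction*, where an $\mathsf E$-wire ends on an $\mathsf N$-wire. This is the crossing with the $\mathsf E$-wire stopped at the *rest cell* $(2,1)$. If the northward track starts here, its wire starts at $(0,-1)$.
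- *Choice*, where $T^1$ ends on $T^2$. The $\mathsf E$-wire follows $(-2,0)\Rightarrow(-2,-1)\to(1,-1)\to(1,0)\to(3,0)$, which is its rest cell. An $\mathsf N$-wire leaves by $(2,0)\to(2,1)\Rightarrow(1,1)\to(0,1)$. An $\mathsf S$-wire leaves by $(1,-1)\to(1,-2)\Rightarrow(0,-2)$.

Finally, $T^4_{q,c}$ *forks* twelve units south of $T^5_{q,c,0}$. It meets the middle of a horizontal bar of length ten and continues north from both ends of the bar. The eastern branch ends on $T^5_{q,c,0}$ and the western branch on $T^5_{q,c,1}$.

```
        ^                             ^
        |                             |
        +-N-+                         +-----N-+
            |                                 |
    +-------+---o         >---+           +---+---o
    E       |                 E           |
>---+       |                 +-----------+
            |                             |
        +-N-+                         +-S-+
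        |                             |
        ^                             v
```
*Figure 2: A junction and a choice. Letters mark gates, and o is the rest cell.*

The *station* of a junction or choice is the part bounded by its three gates, including those gates. Its *exit colors* are the colors of the wires leaving it. In this construction an entrance is a station, and the robot starts at the rest cell of entrance $1$.

### Theoretical Analysis

**Lemma 2 (Simulation).** In both constructions, one can compute $\beta>0$, independent of $K$, such that:

1. If the machine is positive, the maze has value $1$.
2. If the machine is negative and $k\le K-2$, then from any cell of entrance $k$, every plan reaches entrance $k+2$ with probability at most $1-\beta$.

**Theorem 1 (Undecidability).** Fix a slip model with $r=0$ and $f<1$, and a rational $\epsilon\in(0,1)$. No algorithm separates mazes with $V(b_0)=1$ from mazes with $V(b_0)\le\epsilon$, even with a known starting cell and a single goal.

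The Appendix contains the proofs of all lemmas and theorems.

## 4 Sound Value Iteration for Gridworlds

**Backward slip.** The construction above relies on corridors that can be traversed in one direction at no risk. Backward slip removes them, and the problem becomes solvable.

**Theorem 2 (Classification).** Problem 1 is solvable on all mazes if and only if $r>0$ or $f=1$. In these cases, one can compute a bound on the length of an $\epsilon$-optimal plan.

**Open fields.** For the rest of this section, let $\ell=r=0$ and $f<1$, and let the maze be a rectangle $I\times J$ with at most $n$ cells per side. The robot can now move for arbitrarily long near the boundary, while arbitrarily small tails of its belief reach goals and pits. We decompose such beliefs into ones that have no small tails.

Let $\rho(b,d)$ be the probability that letter $d$ leads from $b$ to a terminal cell, and let $R(b,d)$ be the probability that it leads to a goal. Let $b^d$ be the next belief, given no absorption. For a function $U$ on beliefs, put
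$$Q^U(b,d)=R(b,d)+(1-\rho(b,d))\,U(b^d).$$
Then $V=\max_dQ^V(\cdot,d)$. Both $V$ and $Q^V(\cdot,d)$ are suprema of linear functions with coefficients in $[0,1]$. They are therefore convex and $1$-Lipschitz in the $\ell_1$ norm.

**Elementary distributions.** Consider the motion along one axis, ignoring terminal cells. Write $\mu u$ for the distribution obtained from $\mu$ by the word $u$, and $\mathbf 1_e$ for the point mass at $e$. Given an integer $m$, call $\mathbf 1_eu$ *elementary* if $e$ is an endpoint of the axis and $u$ has no $m+1$ equal consecutive letters.

**Lemma 3.** One can compute $m\ge n$ such that the following hold on both axes, with $L_0=2n(m+1)$ and $\theta=\kappa^{L_0}$.

1. A word of length $L$ maps any two distributions to within distance $2(1-\kappa^{2n})^{\lfloor L/2n\rfloor}$ of each other.
2. The support of an elementary distribution $\mathbf 1_eu$ is an interval containing $e$, and is the whole axis if $|u|\ge L_0$. Its positive entries are at least $\theta$.
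3. A letter maps an elementary distribution to a convex combination of elementary distributions.

**Regions.** A *corner box* is a set $I'\times J'$ without terminal cells, where each factor is an interval containing an endpoint of its axis. Group the corner boxes into classes by the equivalence relation generated by inclusion. The *corner region* of a class consists of all products $\mu\otimes\nu$ of elementary distributions whose support is in the class. All four letters are *internal* to it.

For a fixed distribution $\nu$ on $J$, a *row box* is a set $I'\times\operatorname{supp}\nu$ without terminal cells, with $I'$ as above. The *row region* of a class of row boxes consists of all $\mu\otimes\nu$ with $\mu$ elementary and support in the class. Its internal letters are $\mathsf E$ and $\mathsf W$. *Column regions* are defined symmetrically.

An *exit* of a region $\mathcal R$ is a pair $(b,d)$ with $b\in\mathcal R$ such that $d$ is not internal or $\rho(b,d)>0$. A supremum over no exits is $0$.

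**Lemma 4.** On a region $\mathcal R$, the value $V$ is a constant $v$, and
$$v=\sup_{\text{exits }(b,d)}Q^V(b,d).$$
Moreover, $V\ge v$ at every product belief that is supported in a box of $\mathcal R$ and has the same fixed factor, if there is one.

**Algorithm 1.** Keep a finite table of pairs $(b',u')$, initially empty. Let $V^U(b)$ be the minimum of $1$ and all numbers $u'+\|b-b'\|_1$. Interleave the following operations so that every plan is evaluated and every update occurs infinitely often.

1. *Evaluate* a plan, and let $V^L(b_0)$ be the best value found so far.
2. *Back up* a rational belief $b$: store $b$ with the bound $\max_dQ^{V^U}(b,d)$.
3. *Deflate* a rational convex combination $b$ of members of a rational region, at a depth $L\ge L_0$: store $b$ with the bound
$$4(1-\kappa^{2n})^{\lfloor L/2n\rfloor}+\max Q^{V^U}(b',d).$$
The maximum is over the finitely many exits $(b',d)$ whose elementary factors are given by words of length at most $L$.

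Stop when $V^U(b_0)-V^L(b_0)\le\epsilon$.

**Theorem 3 (Two-sided convergence).** On every open field with stalling moves, Algorithm 1 maintains $V^L(b_0)\le V(b_0)\le V^U(b_0)$ and terminates for every $\epsilon>0$.

## 5 Consequences for MRPP Algorithms

Fix a slip model with $r=0$ and $f<1$. Theorem 1 answers three practical questions about mazes.

**Q1: Can upper bounds be made to converge?** No. For every algorithm that outputs sound upper bounds and every $\epsilon\in(0,1)$, there is a maze of value at most $\epsilon$ on which its bound never drops below $1$. Otherwise, we could separate the two cases of Theorem 1 by running the algorithm while searching for a plan of value above $\epsilon$. This applies to HSVI-RP with any heuristic and any treatment of end components.

**Q2: Can an adequate discount factor be computed from the map?** No. The discounted value $V_\gamma\le V$ is approximable. A computable choice of $\gamma<1$ with $V-V_\gamma\le c$, for any constant $c<1$, would contradict Theorem 1 with $\epsilon<1-c$.

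**Q3: Can good policies be found without upper bounds?** No. Plans and finite-state controllers can be evaluated exactly. An algorithm that always returns one with regret at most $c<1$ would give the same contradiction.

## 6 Conclusion

We have shown that the undecidability of MRPP needs only a planar map, four moves, and ordinary slip, and we have identified exactly which symmetric slip models produce it. Grid Avoid lies just on the solvable side: convergent bounds exist for the whole family, but not once interior walls are allowed.

The hard mazes are large, and we give no running time bound for Algorithm 1. Open fields with sideways slip, and robots with informative sensors, are not classified here.

## References

- A. Asadi, K. Chatterjee, D. Lurie. The complexity of approximating the value in revealing POMDPs with long-run average objectives. arXiv:2609.01099, 2026.
- A. Becker, E. Demaine, S. Fekete, J. Lonsford, R. Morris-Wright. Particle computation: complexity, algorithms, and logic. *Natural Computing*, 2019.
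- M. Belly, N. Fijalkow, H. Gimbert, F. Horn, G. Pérez, P. Vandenhove. Revelations: a decidable class of POMDPs with omega-regular objectives. *AAAI*, 2025.
- A. Bork, S. Junges, J.-P. Katoen, T. Quatmann. Verification of indefinite-horizon POMDPs. *ATVA*, 2020.
- T. Brázdil et al. Verification of Markov decision processes using learning algorithms. *ATVA*, 2014.
- J. Canny, J. Reif. New lower bound techniques for robot motion planning problems. *FOCS*, 1987.
- A. Condon, R. Lipton. On the complexity of space bounded interactive proofs. *FOCS*, 1989.
- M. Erdmann, M. Mason. An exploration of sensorless manipulation. *IEEE Journal of Robotics and Automation*, 1988.
- N. Fijalkow, H. Gimbert, F. Horn, Y. Oualhadj. Two recursively inseparable problems for probabilistic automata. *MFCS*, 2014.
- N. Fijalkow, H. Gimbert, E. Kelmendi, Y. Oualhadj. Deciding the value 1 problem for probabilistic leaktight automata. *LMCS*, 2015.
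- N. Fijalkow, A. Ghosh, R. Kniazev, G. Pérez, P. Vandenhove. Approximating the reachability value of posterior-deterministic POMDPs. arXiv:2602.07473, 2026.
- H. Gimbert, Y. Oualhadj. Probabilistic automata on finite words: decidable and undecidable problems. *ICALP*, 2010.
- Q. H. Ho, M. Feather, F. Rossi, Z. Sunberg, M. Lahijanian. Sound heuristic search value iteration for undiscounted POMDPs with reachability objectives. *UAI*, 2024.
- E. Kelmendi, J. Krämer, J. Křetínský, M. Weininger. Value iteration for simple stochastic games: stopping criterion and learning algorithm. *CAV*, 2018.
- O. Madani, S. Hanks, A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 2003.
- G. Norman, D. Parker, X. Zou. Verification and control of partially observable probabilistic systems. *Real-Time Systems*, 2017.
- A. Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.
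- S. Russell, P. Norvig. *Artificial Intelligence: A Modern Approach*, 3rd edition. Prentice Hall, 2010.

## A Proof of Lemma 1

We use one known result: given a probabilistic automaton $\mathcal A$ with rational probabilities, it is undecidable whether some word is accepted with probability greater than $1/2$ [Paz, 1971; Gimbert and Oualhadj, 2010].

**Amplification.** We first recall a construction of Gimbert and Oualhadj. An automaton $\mathcal B$ chooses one of two sides by a fair coin. It reads a sequence of blocks, each a list of words, and runs $\mathcal A$ afresh on every word. An unfinished block is ignored. On the first side, $\mathcal B$ accepts if some block had all its words accepted. On the second side, it accepts if no block had all its words rejected.

If word $j$ of block $i$ has acceptance probability $x_{ij}$, then $\mathcal B$ accepts with probability
$$\frac12\Big[1-\prod_i\Big(1-\prod_jx_{ij}\Big)\Big]+\frac12\prod_i\Big(1-\prod_j(1-x_{ij})\Big).$$
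This is at most $1/2$ if all $x_{ij}\le1/2$. If some word has $x>1/2$, then $2^t$ blocks of $t$ copies of that word make it tend to $1$ as $t\to\infty$.

**The machine.** Let $D$ be a common denominator of the probabilities of $\mathcal B$. The machine divides its steps into frames of length $j$. We choose $j$ so that $p=g^j\le1/2$ and so that the input bits of a frame can encode any of the commands below. Unused codes mean *wait*. A frame is a *hit* if all its coins show $1$. This has probability $p$ if the frame has no skip, and probability $0$ otherwise.

- *Wait:* record whether any wait frame since the last bit command was a hit, and the parity of the number of such hits.
- *Bit:* reject if there was no hit. Otherwise, pass the parity to a sampler. The sampler reads bits in groups of a fixed size $s$ with $2^s\ge D$, and keeps the first group whose value is below $D$.
- *A letter of $\mathcal B$:* reject if the sampler holds no number. Otherwise, use the number to perform the transition of $\mathcal B$, and clear the sampler.
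- *End:* enter $q_*$ if $\mathcal B$ accepts, and reject otherwise.

Rejection leads to a sink. After $t$ wait frames without skips, the two values of the parity bit are produced with probabilities
$$\frac{1-(1-2p)^t}{2}\qquad\text{and}\qquad\frac{1+(1-2p)^t}{2}-(1-p)^t.$$
Both are at most $1/2$, since $0\le1-2p\le1-p$, and both tend to $1/2$.

A schedule fixes the sequence of commands, and different bits use disjoint frames. Replacing the bits by fair bits can therefore only increase the probability of reaching $q_*$. With fair bits, the sampler supplies each number with probability at most $1/D$, independently for each letter. Hence no schedule does better than the word of $\mathcal B$ that it spells.

Conversely, enough wait and bit commands simulate any fixed word of $\mathcal B$ with arbitrarily small error. The machine is thus positive if $\mathcal A$ accepts some word with probability above $1/2$, and negative otherwise. $\square$

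## B Proof of Lemma 2 for Stalling Moves

Each letter independently succeeds with probability $f$ and otherwise does nothing. In this section, a *run* is a maximal factor of the plan whose letters belong to one axis. During a run along a track, the robot stays on that track or falls into the pit behind its start.

A cell of a track is *guarded* if both of its neighbors across the track are pits. If a run ends with the robot on a guarded cell, the next letter kills it with probability $f$.

The only unguarded cells are those shared by two tracks and the cells $a_1+\mathsf N$. Thus, along each track, every end is next to a guarded cell. The other unguarded cells form groups of one or two consecutive cells, with a guarded cell or a pit on either side. The only groups of two are $\{a_0,a_1\}$ and $\{a_1,a_1+\mathsf N\}$.

Write $[d]$ for any run of length at least two whose last letter is $d$. Such a run along a track $T$ has a *fault* unless the robot finishes at the end of $T$ in direction $d$. If $T$ has no such end, a fault is certain.

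**Claim B.** Suppose a run $[d]$ is followed by another letter. From any cell of $T$, conditionally on a fault, the robot is dead after that letter with probability at least $\kappa^3$.

*Proof.* Condition on the position before the last two letters of the run. If it is an end and both letters push into the wall, no fault occurs. In every other case, some outcome of these two letters leaves the robot in a pit or on a guarded cell:

- If it is already in a pit or on a guarded cell, let both letters fail.
- At an end, let one letter pointing away from the wall succeed.
- In an unguarded group, either one of the letters steps out of the group, or both point across a group of two and together leave it.

This outcome has probability at least $\kappa^2$ and is a fault. A surviving robot is then killed with probability $f\ge\kappa$. $\square$

A *round* is a sequence of runs of the form
$$[\mathsf W]\ \big([\mathsf S]\text{ or }[\mathsf N]\big)\ [\mathsf E]\ [\mathsf N]\ \underbrace{\mathsf E\ [\mathsf N]}_{\text{optional}}\ [\mathsf E]\ [\mathsf S].$$
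It describes one step of a schedule. The second run gives the input bit $c$. The coin is tossed if the optional part is present, and shows $h=1$ if the single letter $\mathsf E$ succeeds. Without faults, the round moves the robot from $T^1_q$ to the end of $T^6_{\delta(q,c,h)}$.

**Part 1.** Translate a schedule into rounds with $[d]=d^t$. As $t\to\infty$, the probability of a fault tends to zero. Repeating a nearly successful schedule $K$ times shows that the value is $1$.

**Part 2.** Take any plan from entrance $k$. Prefix it with $\mathsf{SS}$, which has no effect. Append $\mathsf{ENE}$, which cannot lower the probability of reaching entrance $k+2$. Compare its runs with the pattern consisting of $[\mathsf S]$ followed by rounds. Because of the appended letters, there is a first run $u$ that violates the pattern, and $u$ is not the last run.

Follow the machine and the robot until $u$ begins or the machine reaches $q_*$. Let $\varphi$ be the probability of a fault during this time. Applying Claim B to the first fault shows that, with probability at least $\kappa^3\varphi$, a fault occurs and the robot is dead by the next letter.

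Now suppose that the robot arrives at $u$ with no fault, and that the machine has not reached $q_*$. If the unfinished round contains a toss, prescribe its outcome to be $1$, except in the last case below. The robot then dies during $u$ or at the next letter with probability at least $\kappa^3$:

- If $|u|\ge2$, its last letter points in a direction in which the current track has no end. Claim B applies.
- If $|u|=1$, and $u$ is not an $\mathsf N$ directly after a toss, then a successful step leads to a pit or a guarded cell. The step from $a_0$ to $a_1$ is not a counterexample: a first toss does not violate the pattern, and after outcome $1$ the robot is not at $a_0$.
- If $u=\mathsf N$ directly follows a toss and the next letter is $\mathsf E$, two successes lead from $a_1$ into a pit.
- If $u=\mathsf N$ directly follows a toss and the next letter is $\mathsf W$, prescribe outcome $0$. The robot stays at $a_0$, and $\mathsf W$ can lead into the pit behind it.

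The machine is negative, and the toss is independent of the completed rounds. Hence, with probability at least $\kappa/2$, the machine has not reached $q_*$ and the toss has the prescribed outcome. The total probability of the deaths just described is at least
$$\kappa^3\varphi+\kappa^3(\kappa/2-\varphi)=\kappa^4/2.$$
All of them occur before the robot reaches entrance $k+2$. Take $\beta=\kappa^4/2$. $\square$

## C Proof of Lemma 2 for Sideways Slip

In this section, a *run* is a maximal factor $d^t$. A *$d$-path* is a walk on the floor with no step in direction $-d$. Under letter $d$, each of its steps has probability at least $\kappa$. A $d$-path is *clean* if all its gates have color $d$. For an exit color $d$ of a station, a *$d$-successor* is a station at the end of the outgoing $d$-wire. There are two successors if the wire forks, and one otherwise.

The following properties are read from the coordinates of the gadgets. They hold in all orientations.

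1. *Passing.* An $\mathsf N$-path through a crossing or junction can leave its wire only along the bar $y=1$. This bar continues only southward. The path therefore meets no gate of another color and can always rejoin its wire. The crossing is symmetric in its two wires.
2. *Arriving.* An $\mathsf E$-path from the $\mathsf E$-gate of a station meets no other gate, since reaching one requires a westward step. It can always be continued to the rest cell, which cannot be left under $\mathsf E$.
3. *Going back.* A $d$-path that leaves a station through the gate of an incoming $d$-wire stays on the segment of that gate. Going further would require a step in direction $-d$.
4. *Departing.* For an exit color $d$, every cell of the station has a $d$-path to a gate. From the rest cell, the first gate met by a $d$-path can only be the outgoing $d$-gate, and this gate stays reachable until it is met.

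**Part 1.** By Properties 4, 1 and 2, a run $d^t$ of an exit color moves the robot from a rest cell to the rest cell of a successor with probability tending to $1$. At a fork, the two branches are equally likely by mirror symmetry. The rounds
$$\mathsf W^t\,(\mathsf S^t\text{ or }\mathsf N^t)\,\mathsf E^t\,\mathsf N^t\,\mathsf E^t\,\mathsf S^t$$
thus simulate the machine as $t\to\infty$. Repeating a nearly successful schedule $K$ times gives value $1$.

**Part 2.** The properties above also imply the following statement.

$(*)$ Suppose a clean $d$-path starts in a station $\sigma$ and cannot be continued to a gate. It ends in a $d$-successor of $\sigma$ if $d$ is an exit color, and in $\sigma$ otherwise.

Indeed, if $d$ is not an exit color, the path can leave $\sigma$ only as in Property 3, and then a gate remains reachable. If $d$ is an exit color, Properties 4, 3 and 1 show that a gate remains reachable until the path enters a successor. There $d$ is not an exit color, and the first case applies. This also shows that a clean path never gets beyond a successor.

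The robot is *caught* if it stands on a gate when a letter of another color is played. It then dies with probability at least $\kappa$. Under the gate's own color, it stays on the gate with probability at least $\kappa$.

Let $t_0$ exceed the size of every connected component of the floor with the gates removed. Gates separate consecutive modules, so $t_0$ can be chosen independently of $K$. Whenever a gate is reachable by a $d$-path, some gate is reachable in fewer than $t_0$ steps.

For a run $d^t$ started in $\sigma$, the *intended station* is a $d$-successor if $d$ is an exit color and $t\ge t_0$. Otherwise it is $\sigma$. The run has a *fault* if it ends outside an intended station, or if the robot is caught during the run or by the next letter. For the last run of a plan, take any different letter as the next one.

**Claim C.** From any cell of $\sigma$, the probability of being caught during the run or by the next letter is at least $\kappa^{t_0}$ times the probability of a fault.

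*Proof.* First let $t<t_0$, and suppose a faulty trajectory exists. Either it is caught, or it leaves $\sigma$ through a gate of color $d$. In the second case, it could instead stay on that gate until the run ends, and be caught by the next letter. Either way, the robot is caught with probability at least $\kappa^t$.

Now let $t\ge t_0$, and condition on the trajectory up to $t_0$ letters before the end of the run. We may assume that the robot has not yet been caught. If no gate is reachable from its position, $(*)$ shows that no fault occurs. Otherwise, let it walk to a nearest gate. If this gate has a color other than $d$, the robot is caught at once. If it has color $d$, let the robot stay there until the next run catches it. This has probability at least $\kappa^{t_0}$. $\square$

The exit colors of a station depend only on its place in the six-track cycle. Hence the plan alone determines which runs advance the cycle and which input bits they select. It thereby determines a schedule without skips.

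At each fork, either outcome is reached without a fault with conditional probability at most $1/2$. So the probability $\alpha$ of finishing a run in entrance $k+1$ with no fault so far is at most the acceptance probability of this schedule. In particular, $\alpha\le1/2$.

Outside this event, reaching entrance $k+2$ requires a fault. By Claim C, conditionally on a first fault, the robot dies upon first being caught with probability at least $\kappa^{t_0+1}$. Its path in that run is clean until then, so it has not reached entrance $k+2$. The probability of reaching that entrance is therefore at most
$$\alpha+(1-\alpha)(1-\kappa^{t_0+1})\le1-\kappa^{t_0+1}/2.$$
Take $\beta=\kappa^{t_0+1}/2$. $\square$

## D Proof of Theorem 1

Given a coin machine, compute $\beta$ and an integer $j$ with $(1-\beta)^j\le\epsilon$. Build the maze with $K=2j+1$ modules. If the machine is positive, the value is $1$.

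Suppose the machine is negative. To reach the goal, the robot must visit entrances $1,3,\dots,2j+1$ in this order. Condition on the time and cell of its first visit to each, and apply Lemma 2 to the rest of the plan. Every plan succeeds with probability at most $(1-\beta)^j\le\epsilon$. The theorem now follows from Lemma 1. $\square$

## E Proof of Theorem 2

Necessity is Theorem 1. For sufficiency, let $n$ be the number of floor cells. It suffices to bound the length of an $\epsilon$-optimal plan.

**No slip.** If $f=1$, each prefix of a plan maps every floor cell to a floor cell, to success, or to failure. Removing the letters between two prefixes with the same map leaves a plan of length at most $(n+2)^n$.

Now let $r>0$. Discard the floor components that touch no terminal cell, since they have value zero.

**Backward and sideways slip.** If $\ell>0$, every letter can move the robot in every direction. Any $n$ letters then cause absorption with probability at least $\kappa^n$, which bounds the length needed.

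**Backward slip without sideways slip.** Let $\ell=0$, and define runs by axis as in Appendix B. A *segment* is a maximal line of consecutive floor cells along the axis of the run. It is *closed* if there are walls at both of its ends.

In a closed segment, any $2n$ letters lead from any cell to any cell with probability at least $\kappa^{2n}$: the robot walks to a wall, waits there, and walks to the destination. In any other segment, these letters cause absorption with probability at least $\kappa^{2n}$. Keeping only the first $L$ and last $L$ letters of a long run therefore changes its outcome, in total variation, by at most
$$(1-\kappa^{2n})^{\lfloor L/2n\rfloor}.\tag{1}$$

It remains to bound the number of runs. Give each cell of a segment two moves, counting a step into a wall as a move to itself. Each cell receives at most two moves. If no move from a nonempty set $X$ is absorbed, its image $X'$ thus satisfies $|X'|\ge|X|$.

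Suppose equality holds. Then every cell of $X'$ receives two moves from $X$. Moves are reversible, so the image of $X'$ is $X$. Hence $X\cup X'$ is the whole segment, and the segment is closed. Its end cells lie in $X\cap X'$, which is also closed under moves. So $X=X'$ is the whole segment.

Call an outcome of a run *likely* if it has probability at least $\kappa^{2n}$, counting absorption as one outcome. For a run of length at most $2n$, every possible outcome is likely. For a longer run, all destinations in a closed segment are likely, and absorption is likely in any other segment.

Fix a starting cell and follow the set of cells reached by likely outcomes. Until absorption is a likely outcome, each run enlarges this set, unless the set is a union of closed segments and stays unchanged. The exception cannot occur in two consecutive runs, since the set would then contain a discarded component. Hence any $2n$ consecutive runs cause absorption with probability at least $\kappa^{4n^2}$.

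Choose $j$ with $(1-\kappa^{4n^2})^j\le\epsilon/3$, and keep only the first $2nj$ runs of a plan. Then choose $L$ so that (1) is at most $\epsilon/(6nj)$, and shorten each run. The resulting plan has length at most $4njL$ and loses at most $2\epsilon/3$. $\square$

## F Proof of Lemma 3

Write the axis as $\{0,\dots,n'\}$ with $n'<n$, and its letters as $\mathsf W$ and $\mathsf E$.

**Part 1.** Any $2n$ letters include $n$ equal ones. If these succeed and the others fail, every cell is sent to the same endpoint. This has probability at least $\kappa^{2n}$, and the bound follows by coupling.

**Part 2.** Every letter can fail, so supports only grow, and they grow by adjacent cells. If $|u|<L_0$, each possible destination has probability at least $\theta$. Otherwise, the last $L_0$ letters contain $\mathsf W^n\mathsf E^n$ as a subsequence, because any $m+1$ consecutive letters include both. They lead from any cell to any cell with probability at least $\theta$.

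**Part 3.** For $0\le k\le n'$, the distribution $\mathbf 1_0\mathsf E^k$ has generating function $(z+ft)^k$. Substituting $s=z+ft$ shows that every distribution $x$ equals $\sum_k\lambda_k\mathbf 1_0\mathsf E^k$, where
$$\lambda_k=\sum_{j\ge k}x_j\binom jk\frac{(-z)^{j-k}}{f^j},\qquad\sum_k\lambda_k=1.$$

Take $x=\mathbf 1_i\mathsf W^m$. Then $x_j=0$ for $j>i$, and
$$x_j=\binom m{i-j}f^{i-j}z^{m-i+j}\qquad(1\le j\le i).$$
As $m\to\infty$, we have $x_0\to1$ and $x_{j+1}/x_j\to0$ for $0\le j<i$. The first term of $\lambda_k$ therefore dominates for each $k\le i$. So all $\lambda_k$ are nonnegative for large $m$.

By search, we find $m\ge n$ for which this holds for every $i$ on both axes. Then $\mathsf W^m$ maps every distribution into the convex hull of the elementary distributions $\mathbf 1_0\mathsf E^k$. The mirror statement holds for $\mathsf E^m$.

Finally, let $\mathbf 1_eu$ be elementary and let $d$ be a letter. Either $\mathbf 1_eud$ is elementary, or $ud$ ends in $d^m$ and the preceding statement applies. $\square$

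## G Proof of Lemma 4

Call a letter $d$ *safe* at $b$ if $\rho(b,d)=0$. Safe letters cannot increase $V$.

Let $b\in\mathcal R$ be supported in a box $B$ of the region. Let $b'$ be any product belief supported in $B$, with the same fixed factor if there is one. From $b'$, push toward the endpoints from which the elementary factors of $b$ start. Then play the words defining those factors. The robot stays in $B$, and its belief approaches $b$ as the pushes grow longer. Hence $V(b')\ge V(b)$.

Every box supports a member of $\mathcal R$, and all members supported in one box have the same value. This value is preserved under inclusion of boxes, so it is a constant $v$ on $\mathcal R$. This also proves the last assertion of the lemma.

Let $s$ be the supremum over exits. Since $Q^V(b,d)\le V(b)$, we have $s\le v$.

Conversely, a safe internal letter maps $b\in\mathcal R$ to a product whose support is a box containing $\operatorname{supp}b$. By Lemma 3, this product lies in the convex hull of $\mathcal R$. Induction on plan length now shows that every plan has value at most $s$ on $\mathcal R$. Either its first letter is an exit, or linearity and the induction hypothesis apply. Thus $v\le s$. $\square$

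## H Proof of Theorem 3

**Soundness.** Interpolation is sound because $V$ is $1$-Lipschitz, and backups are sound by the Bellman equation.

For deflation, shorten each defining word of an exit to its last $L$ letters. By Lemma 3, this preserves the support, so the result is again an exit. It moves the belief by at most $4(1-\kappa^{2n})^{\lfloor L/2n\rfloor}$. The stored bound is therefore at least $v$ by Lemma 4, and $V\le v$ on the convex hull of the region.

**The limit.** Clearly $V^L(b_0)\to V(b_0)$. If the algorithm is never stopped, the $1$-Lipschitz functions $V^U$ decrease uniformly to a limit $U\ge V$. Since every update recurs, $U$ satisfies
$$U(b)\le\max_dQ^U(b,d),\tag{2}$$
$$U(b)\le\sup_{\text{exits }(b',d)}Q^U(b',d)\qquad\text{for }b\in\overline{\operatorname{conv}}\,\mathcal R.\tag{3}$$
These inequalities extend from rational data to all beliefs and regions by uniform continuity. For a region with an irrational fixed factor, use rational approximations with the same support.

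Suppose $\Delta=\max(U-V)>0$, and let $Z$ be the compact set on which this maximum is attained. For all $b$ and $d$,
$$Q^U(b,d)-Q^V(b,d)\le(1-\rho(b,d))\,\Delta.\tag{4}$$
If the left side equals $\Delta$, then $d$ is safe at $b$ and $b^d\in Z$.

Call a product belief *settled* in a region if, for some box of the region, it is a limit of convex combinations of members supported in that box. By Lemma 4 and convexity, its value is $v$.

**Step 1: $Z$ contains a belief settled in a row or column region.** By (2) and (4), every $b\in Z$ has a safe letter $d$ with $b^d\in Z$. This gives an infinite safe sequence whose beliefs stay in $Z$. By symmetry, assume that $\mathsf W$ occurs infinitely often, and let $0$ be the western endpoint.

The supports grow to a set $X$ without terminal cells. Discard the letters played before $X$ is reached. The set $X$ is closed under westward steps, so each of its nonempty rows contains the cell in column $0$.

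Let $u_t$ consist of the horizontal letters among the first $t$ remaining letters. Let $I'$ be the union of the supports of the distributions $\mathbf 1_0u_t$. Vertical letters may fail, so $I'\times\{y\}\subseteq X$ for every nonempty row $y$ of $X$.

Given the starting cell, the two coordinates move independently. By Lemma 3(1), the belief at time $t$ therefore differs from $(\mathbf 1_0u_t)\otimes\nu_t$ by $o(1)$, where $\nu_t$ is its vertical marginal. By Lemma 3(3), any limit point is settled in a row region. It belongs to $Z$ because $Z$ is closed.

**Step 2: consequences of being settled.** Let $b\in Z$ be settled in $\mathcal R$. By (3), the supremum of $Q^U$ over exits is at least $v+\Delta$. By Lemma 4, $Q^V\le v$ on exits. So there are exits $(b_i,d)$, with one fixed letter $d$, for which
$$Q^U(b_i,d)-Q^V(b_i,d)\to\Delta.$$
By (4), $\rho(b_i,d)\to0$.

In a corner region, every exit has $\rho\ge f\theta^2$. Hence no belief of $Z$ is settled in a corner region.

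In a row region with fixed factor $\nu$, every horizontal exit has $\rho\ge f\theta\min_{\nu(y)>0}\nu(y)$. So $d$ is vertical. Write $b_i=\mu_i\otimes\nu$, and pass to a subsequence on which the $\mu_i$ have a common support and converge to some $\mu$. By Lemma 3(2), $\mu$ has that same support. By continuity and (4), $d$ is safe at $\mu\otimes\nu$, and $\mu\otimes(\nu d)\in Z$. This belief is again settled in a row region.

**Step 3: contradiction.** Repeating Step 2 gives beliefs $\mu_t\otimes\nu_t\in Z$, where $\nu_t=\nu d_1\cdots d_t$ for vertical letters $d_i$. Each $\mu_t$ is a limit of elementary distributions with the same support as $\mu_t$.

The supports of the $\nu_t$ grow to a set $J'$, reached at some time $t_1$. This set is closed under a letter that occurs infinitely often, so it is an interval containing an endpoint $e$. Pass to a convergent subsequence on which $\operatorname{supp}\mu_t$ is a fixed interval $I'$. Then $I'\times J'$ is a corner box.

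The distributions $\mathbf 1_ed_{t_1+1}\cdots d_t$ are supported in $J'$. By Lemma 3, they are convex combinations of elementary distributions, and their distance from $\nu_t$ tends to zero. The limit of the subsequence is thus a belief of $Z$ settled in a corner region, contradicting Step 2.

Therefore $U=V$, and both bounds converge to $V(b_0)$. $\square$
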